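# Superlinear Convergence without Multipliers: An Interior-Penalty Method with Generic Weights for Quadratic Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior-penalty methods for complementarity-constrained programs are known to converge superlinearly to regular, strongly stationary points. We ask whether they can be fast when no multipliers exist and the penalty parameter must diverge. For a quadratic objective and linear constraints, the answer is yes. The proposed method weights the barrier terms, ties the penalty to the barrier parameter, and predicts the next iterate by a power law. Assume a rank condition that is necessary for a nonsingular Newton matrix. Then, for all weights outside an algebraic hypersurface, every infinite run with bounded primal iterates converges R-quadratically and eventually solves only two linear systems per iteration. Neither strong stationarity, MPCC-LICQ, strict complementarity, nor a second-order condition is assumed. If the limit is a strict local minimizer, any prescribed Q-order is attained at the same cost. The R-quadratic rate extends to generically shifted polynomial data, for runs that have a feasible limit point.

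**Keywords:** MPCC, interior-point methods, penalty methods, degeneracy, superlinear convergence.
**AMS-MSC2020:** 90C33, 90C51, 90C20, 14P10.

## 1 Introduction

We consider the mathematical program with complementarity constraints (MPCC)

$$
\begin{aligned}
\text{minimize}\quad & f(x)\\
\text{subject to}\quad & c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\ge 0,\ i\in\mathcal I,\\
& 0\le x_1\perp x_2\ge 0,
\end{aligned}\tag{1.1}
$$

where $x=(x_0,x_1,x_2)$, $x_1,x_2\in\mathbb R^p$, and $f$ and the $c_i$ are polynomials. We call (1.1) a QPCC if $f$ is quadratic, not necessarily convex, and the $c_i$ are affine.

Leyffer, López-Calva and Nocedal [8] solve MPCCs by applying an interior method to the penalty function $f(x)+\pi x_1^Tx_2$. They prove superlinear convergence, with $\pi$ constant, near a strongly stationary point that satisfies the linear independence constraint qualification (MPCC-LICQ), strict complementarity and a second-order sufficient condition. They also report difficulties at minimizers that are not strongly stationary, and attribute these to the absence of multipliers. At such a point no finite $\pi$ is exact. This paper asks whether the absence of multipliers really prevents fast convergence.

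Earlier work falls into two groups. The first concerns MPCCs. The superlinear convergence results for the interior-relaxation methods of Raghunathan and Biegler [16] and DeMiguel et al. [2] also require a regular, strongly stationary limit. Pozharskiy et al. [15] show that coupling the regularization and barrier parameters is effective in practice. Nurkanović [12] removes strict complementarity for a method whose subproblems are QPCCs, but retains strong stationarity, a constraint qualification and a second-order condition. Points without multipliers can be computed by combinatorial methods [13], or by applying a Levenberg–Marquardt method to a stationarity system under an error bound [5]. We know of no interior method for MPCCs that has been shown to approach such points superlinearly.

The second group concerns degenerate path following. Standard interior steps lose superlinear convergence on linear complementarity problems without strict complementarity [11]. Mizuno [9], Sturm [19] and Stoer, Wechs and Mizuno [18] recover it for monotone or sufficient problems; see [10] for recent work on weighted paths in semidefinite optimization. These results do not apply here, because the penalty problem is nonconvex and its Hessian diverges.

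Our method borrows several known ideas. Gould [4] accelerates a quadratic penalty method by a special step after each parameter update. Sturm [19] exploits the asymptotics of weighted trajectories. Permenter [14] updates slacks and multipliers multiplicatively. Huber and Verschelde [6] estimate the exponents of a homotopy path in logarithmic coordinates.

The new ingredient is a conditioning result, Lemma 3.1. If the barrier terms have generic weights, then the relative sensitivity of the barrier solutions to those weights stays bounded as the barrier parameter tends to zero, however degenerate the limit. For a QPCC, Newton's method therefore needs only a starting point with small *relative* errors, and a power law supplies one. Under a rank condition, this gives R-quadratic convergence of every bounded infinite run, and any prescribed Q-order at strict local minimizers. The weights belong to the algorithm, so the QPCC itself is not perturbed.

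Section 2 presents the method and shows that, for linear constraints, the usual penalty updates are at best linearly convergent to points that are not strongly stationary. Section 3 proves the conditioning result and describes the limits of the barrier paths. Section 4 establishes the rates, for QPCCs and for generically shifted polynomial problems with a feasible limit point. Section 5 discusses limitations.

## 2 A Weighted Interior-Penalty Method for MPCCs

Let $q(x)=x_1^Tx_2$. We write the $2p$ bounds $x_1,x_2\ge0$ as further constraints $c_i(x)\ge0$, and let $\mathcal B$ index these together with $\mathcal I$. Given weights $w_i>0$, the barrier problem is

$$
\text{minimize}\quad f(x)+\pi q(x)-\mu\sum_{i\in\mathcal B}w_i\log s_i\qquad
\text{subject to}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal B}(x)-s=0. \tag{2.1}
$$

We fix $\pi_0>0$ and a rational $\gamma\in[0,1)$, and always set

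$$\pi=\pi_0\,\mu^{-\gamma}. \tag{2.2}$$

With $z=(x,s,\lambda)$ and $S=\operatorname{diag}(s)$, define

$$
F(z,\mu)=\begin{pmatrix}
\nabla f(x)+\pi\nabla q(x)-\sum_{i\in\mathcal E\cup\mathcal B}\lambda_i\nabla c_i(x)\\
c_{\mathcal E}(x)\\ c_{\mathcal B}(x)-s\\ S\lambda_{\mathcal B}/\mu
\end{pmatrix}, \tag{2.3}
$$

and let $J(z,\mu)$ be its Jacobian with respect to $z$. We collect the rows of $F$ that are affine in $z$ into $A$, and the remaining rows into $R$. The method is based on the system

$$A(z,\mu)=0,\qquad R(z,\mu)=\omega,\qquad v:=(s,\lambda_{\mathcal B})>0. \tag{2.4}$$

For a QPCC, $R$ is the last block of (2.3) and $\omega=w$, so (2.4) is the Karush–Kuhn–Tucker (KKT) system of (2.1).

In general $\omega=(g,b,w)$, where $g$ corresponds to the nonaffine rows of the first block and $b$ to the nonaffine constraints. We pad $g$ and $b$ with zeros. Then (2.4) is the KKT system of (2.1) for the *shifted* data $f-g^Tx$ and $c-b$, and feasibility and stationarity refer to those data. Linear constraints and complementarity constraints are never shifted.

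**Assumption 2.1** *For all small $\mu>0$, the rows of $\nabla_zA$ are linearly independent.*

These rows do not depend on $z$, so if they are dependent, then $J$ is singular everywhere. For a QPCC, the assumption holds if the equality constraints are independent and the gradients of all constraints, bounds included, span the space.

We call $z$ an *interior point* for $\mu$ if $A(z,\mu)=0$ and $v>0$. A full Newton step always satisfies $A=0$. An interior point is *acceptable* if

$$\|R(z,\mu)-\omega\|\le|\log\mu|^{-3}. \tag{2.5}$$

Throughout, $\|\cdot\|$ is the infinity norm.

Along a smooth path of solutions of (2.4), the vector $t=\mu\,dz/d\mu$ satisfies

$$J(z,\mu)\,t=\big(\gamma\pi\nabla q(x),\ 0,\ 0,\ S\lambda_{\mathcal B}/\mu\big). \tag{2.6}$$

Wherever $v>0$ and $J$ is nonsingular, we define $t$ by (2.6) and set $\kappa_i(z,\mu)=t_{v_i}/v_i$. This number estimates the power of $\mu$ to which $v_i$ is proportional. The method is stated in Figure 1.

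---

**Algorithm W: Weighted Interior-Penalty Method**

**Initialization:** Choose $r\ge2$, $\mu^0\in(0,1)$, and a point $z^0$ acceptable for $\mu^0$. Set $k=0$.

**repeat**

1. Let $\mu^+=(\mu^k)^r$ and solve (2.6) at $(z^k,\mu^k)$. Obtain $\hat z$ from $z^k$ by replacing each $v_i^k$ with
$$\hat v_i=v_i^k\,(\mu^+/\mu^k)^{\kappa_i(z^k,\mu^k)}.$$
2. From $\hat z$, take one full Newton step on the equations in (2.4) with $\mu=\mu^+$. Call the result $z^+$.
3. If both linear systems are nonsingular and $z^+$ is acceptable for $\mu^+$, set $(z^{k+1},\mu^{k+1})=(z^+,\mu^+)$. Otherwise choose $\mu^{k+1}\in(0,\mu^k/2]$ and find an acceptable $z^{k+1}$ by any inner algorithm.
4. Let $k\leftarrow k+1$.

**until** a stopping test is satisfied.

---

Figure 1: An interior-penalty method with a power-law predictor.

To motivate the rapid growth of $\pi$ in this method, we recall two notions from [17].

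**Definition 2.2** *Let $x^*$ be feasible, and consider multipliers satisfying*

$$\nabla f(x^*)=\sum_{i\in\mathcal E\cup\mathcal I}\lambda_i\nabla c_i(x^*)+(0,\sigma_1,\sigma_2),\qquad 0\le\lambda_{\mathcal I}\perp c_{\mathcal I}(x^*),\qquad x^*_{ji}\sigma_{ji}=0 .$$

*The point $x^*$ is* strongly stationary *if such multipliers exist with $\sigma_{1i},\sigma_{2i}\ge0$ whenever $x^*_{1i}=x^*_{2i}=0$. It is* C-stationary *if they exist with $\sigma_{1i}\sigma_{2i}\ge0$ for those $i$.*

Let $\nu_1,\nu_2$ be the parts of $\lambda_{\mathcal B}$ that belong to the bounds. The corresponding estimates of $\sigma_1,\sigma_2$ are

$$\sigma_1=\nu_1-\pi x_2,\qquad \sigma_2=\nu_2-\pi x_1. \tag{2.7}$$

The next result applies to any penalty update, not only to (2.2).

**Proposition 2.3** *Let the constraints be affine, and let $x^k\to x^*$, where $x^*$ is feasible but not strongly stationary. Suppose that $\pi^k\ge0$ and $\lambda^k_{\mathcal B}\ge0$, that the first block of (2.3) tends to zero, and that $\lambda_i^kc_i(x^k)\to0$ for $i\in\mathcal B$. Then $\liminf_k\pi^k\|x^k-x^*\|>0$.*

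**Proof.** Suppose that $\pi^k\|x^k-x^*\|\to0$ along a subsequence. Then $\pi^kx_{ji}^k\to0$ whenever $x^*_{ji}=0$. The multipliers of inactive constraints also tend to zero. By (2.7), $\sigma^k_{ji}\to0$ if $x^*_{ji}>0$, and $\sigma^k_{ji}\ge-o(1)$ if $x^*_{1i}=x^*_{2i}=0$. Hence $\nabla f(x^*)$ lies in the closure of the cone of gradients allowed by strong stationarity. That cone is finitely generated and therefore closed, a contradiction. □

Algorithms Classic and Dynamic of [8] increase $\pi$ by a bounded factor per Newton step. Their major iterates can therefore approach such a point at best linearly in the number of Newton steps.

**Example 1 (`scholtes4`).** Consider the following problem (see, e.g., [20]):

$$\text{minimize}\quad x_1+x_2-x_0\qquad\text{subject to}\quad x_0\le4x_1,\quad x_0\le4x_2,\quad 0\le x_1\perp x_2\ge0 .$$

The origin is the unique minimizer. All its multipliers satisfy $\sigma_1+\sigma_2=-2$, so it is not strongly stationary. Both properties survive small linear perturbations of the objective. The penalty problem is solved by $(4,1,1)/\pi$, so each tenfold increase of $\pi$ gains one digit. □

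**Example 2.** Equal weights do not suffice for our conditioning result. Let $f=0$, $p=1$ and $a=5-2\sqrt6$, with constraints $x_1\ge ax_2$, $x_2\ge ax_1$ and $x_1+x_2\ge0$. Only the origin is feasible for the MPCC. With unit weights and $(x_1,x_2)=\varrho\,(e^\theta,e^{-\theta})$, the barrier function is

$$\pi\varrho^2-5\mu\log\varrho-\mu\log(1+a^2-2a\cosh2\theta)-\mu\log(2\cosh\theta).$$

It is stationary at $\varrho^2=5\mu/(2\pi)$, $\theta=0$. There its second derivative in $\theta$ is $\mu\,(8a/(1-a)^2-1)=0$. The Newton matrix is thus singular along this entire path, whatever rule determines $\pi$. □

## 3 Global Analysis of the Barrier Paths

Assumption 2.1 is in force from now on. We use three standard facts about semialgebraic sets [1, 3] and one about fields [7, Chapter VIII, §5].

- **(F1)** A set defined by a first-order formula in polynomial inequalities is semialgebraic. The boundary of a semialgebraic set has measure zero. A semialgebraic set of measure zero lies in the zero set of a nonzero polynomial, and a discrete one is finite.
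- **(F2)** A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic family of finite sets indexed by $\tau>0$ is, for small $\tau$, a finite union of graphs of semialgebraic functions.
- **(F3)** For small $\tau>0$, a semialgebraic function is given by a convergent Puiseux series $\sum_{l\ge l_0}a_l\tau^{l/M}$, which can be differentiated termwise. Formal real Puiseux series form a field. We write $\operatorname{ord}$ for the smallest exponent that occurs, with $\operatorname{ord}0=\infty$.
- **(F4)** Let $\omega_1,\dots,\omega_m$ be algebraically independent over a subfield $K\subset\mathbb R$. Then there are derivations $D_j$ of $\mathbb R$ (additive maps obeying the product rule) that vanish on $K$ and satisfy $D_j\omega_i=1$ for $i=j$ and $D_j\omega_i=0$ otherwise.

We put $\mu=\tau^N$, where $N$ is the denominator of $\gamma$. Then $F$ is a polynomial in $z$, $\tau$ and $1/\tau$.

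### 3.1 Conditioning for Generic Parameters

Let $m$ be the number of rows of $R$. Where $J$ is nonsingular, let $V=(V_1,\dots,V_m)$ be the matrix determined by

$$\nabla_zA\,V=0,\qquad\nabla_zR\,V=I. \tag{3.1}$$

Thus $V$ is the derivative of a solution of (2.4) with respect to $\omega$.

Let $\mathcal H$ consist of the following rational functions of $(z,\tau)$:

- the components of $z$, the exponents $\kappa_i$, and $f+\pi q$;
- for a QPCC, also the components of $x-x^*$ for each strict local minimizer $x^*$.

The set $\mathcal H$ is finite. To see this, let $P=\{x: c_{\mathcal E}(x)=0,\ c_{\mathcal B}(x)\ge0\}$. For a QPCC, the smallest face of $P$ containing a strict local minimizer $x^*$ is feasible. Hence $x^*$ is the unique minimizer of the quadratic $f$ on the affine hull of that face, and $P$ has finitely many faces.

**Lemma 3.1** *There is a nonzero polynomial $\Theta$ with the following property. If $\Theta(\omega)\ne0$, then there is $C>0$ such that, for every $\mu<1/C$ and every interior point $z$ with $\|R(z,\mu)-\omega\|<1/C$,*

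$$J(z,\mu)\ \text{is nonsingular},\qquad |\nabla_zh^TV_j|\le C\,|h(z,\mu)|\quad\text{for all } h\in\mathcal H,\ j=1,\dots,m. \tag{3.2}$$

**Proof.** Let $G_C$ be the set of $\omega$ such that (3.2) holds at all solutions of (2.4) with $\mu<1/C$. These sets increase with $C$ and form a semialgebraic family. Let $K$ be the countable field generated by the coefficients of $F$ and of the functions in $\mathcal H$.

*Algebraically Independent Parameters.* Let the components of $\omega$ be algebraically independent over $K$. We show that $\omega$ lies in some $G_C$.

Suppose not. For every $\epsilon>0$ there is then a solution $(z,\tau)$ of (2.4), with $\tau^N<\epsilon$, that violates (3.2) for $C=1/\epsilon$. By (F2) we can choose it semialgebraically in $\epsilon$. By (F3), $\tau(\epsilon)$ is continuous and strictly increasing for small $\epsilon$, with limit zero. Inverting it gives Puiseux series $z(\tau)$ and $\epsilon(\tau)$, with $\epsilon(\tau)\to0$.

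Extend the derivations in (F4) to formal Puiseux series by acting on the coefficients:

$$D_j\sum_l a_l\tau^{l/M}=\sum_l(D_ja_l)\,\tau^{l/M}.$$

Each coefficient of a product is a finite sum, so this extension is again a derivation. It vanishes on $K$ and on $\tau$. It creates no new exponents, so for every series $a$,

$$\operatorname{ord}D_ja\ge\operatorname{ord}a. \tag{3.3}$$

Applying $D_j$ to the equations in (2.4) gives

$$\nabla_zA\,D_jz=0,\qquad\nabla_zR\,D_jz=e_j,$$

where $e_j$ is the $j$th unit vector. Over the field of Puiseux series, $\nabla_zR$ therefore maps the kernel of $\nabla_zA$ onto the whole space. By Assumption 2.1, $\nabla_zA$ is also surjective over this field. Hence $\det J$ is a nonzero series, $J$ is nonsingular for small $\tau$, and $D_jz=V_j$.

For $h\in\mathcal H$, the product and quotient rules now give

$$\nabla_zh^TV_j=D_j\big[h(z(\tau),\tau^N)\big].$$

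The left side is a semialgebraic function of $\tau$. By (3.3), its order is at least that of $h$ along the curve, and it vanishes identically if $h$ does. So (3.2) holds along the curve, for small $\tau$, with a fixed constant. This contradicts $\epsilon(\tau)\to0$.

*Neighborhoods.* The set $U=\bigcup_C\operatorname{int}G_C$ is semialgebraic. A point outside $U$ either satisfies one of the countably many nontrivial polynomial equations over $K$, or lies on the boundary of $G_C$ for some integer $C$. By (F1), the complement of $U$ has measure zero and lies in the zero set of a nonzero polynomial $\Theta$. For $\omega\in U$, take $C$ so large that $G_C$ contains the ball of radius $1/C$ about $\omega$. □

We call $\omega$ *generic* if $w>0$ and $\Theta(\omega)\ne0$, and we fix such an $\omega$ from now on. The polynomial $\Theta$ depends only on the problem, $\pi_0$ and $\gamma$. For a QPCC, weights drawn uniformly from any small box about $(1,\dots,1)$ are generic with probability one.

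The interior points covered by Lemma 3.1 will be called *near-central*. Constants in $O(\cdot)$ terms may depend on $\omega$ and $r$, but not on $\mu$.

Let $y(\theta)$, $0\le\theta\le1$, be a smooth curve of near-central points for a fixed $\mu$, along which $\|dR/d\theta\|\le L\le1$. By (3.1), $y'=V\,dR/d\theta$, so $|dh/d\theta|\le mCL|h|$. Gronwall's inequality gives

$$|h(y(1),\mu)-h(y(0),\mu)|\le O(L)\,|h(y(0),\mu)|,\qquad h\in\mathcal H. \tag{3.4}$$

Accordingly, we say that a near-central point $z$ is *$\delta$-close* to a solution $\bar z$ of (2.4), for the same $\mu$, if

$$|h(z,\mu)-h(\bar z,\mu)|\le\delta\,|h(\bar z,\mu)|\quad\text{for all } h\in\mathcal H.$$

**Lemma 3.2** *For small $\mu$, the following statements hold.*

1. *The solutions of (2.4) form finitely many Puiseux paths $z(\mu)$, possibly none. There is $\beta>0$ such that, on each path,*
$$v_i(\mu)=a_i\mu^{\rho_i}\big(1+O(\mu^\beta)\big),\qquad\kappa_i(z(\mu),\mu)=\rho_i+O(\mu^\beta), \tag{3.5}$$
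*with $a_i>0$. Every bounded component of $z(\mu)$ is within $O(\mu^\beta)$ of its limit.*
2. *Every acceptable point is $O(|\log\mu|^{-3})$-close to $z(\mu)$ for one of these paths.*

**Proof.** For fixed small $\mu$, the solutions are isolated by Lemma 3.1, and hence finite in number. Facts (F2) and (F3) give the paths and their expansions. Since $\kappa_i=\mu v_i'(\mu)/v_i(\mu)$ on a path, termwise differentiation completes Part 1.

For Part 2, let $z$ be acceptable, and solve

$$y'=V(y,\mu)\big(\omega-R(z,\mu)\big),\qquad y(0)=z.$$

Along the solution, $A=0$ and $R$ moves linearly from $R(z,\mu)$ to $\omega$. Apply (3.2) to the components of $y$. On $[0,1]$, they stay bounded and the $v$-components stay away from zero. The solution thus remains in a compact set of near-central points, and so it exists up to $\theta=1$. The point $y(1)$ solves (2.4). Applying (3.4) to the reversed curve gives the claim. □

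### 3.2 Limits of the Paths

The multipliers of the linear constraints may diverge along a path. Those of the nonlinear constraints do not, provided that the limit is feasible.

**Lemma 3.3** *If $x(\mu)$ tends to a feasible point along a path, then $\pi q(x(\mu))\to0$, and $\lambda_i(\mu)$ is bounded for each nonaffine constraint $c_i$.*

**Proof.** For a direction $d=(d_x,d_s,d_\lambda)$, let $\Delta=(\nabla c_{\mathcal E}\,d_x,\ \nabla c_{\mathcal B}\,d_x-d_s)$ be the linearized change in the constraints. At a solution of (2.4),

$$(\nabla f+\pi\nabla q-g)^Td_x=\lambda^T\Delta+\mu\sum_{i\in\mathcal B}w_i\,d_{s_i}/s_i. \tag{3.6}$$

First take $d=\mu z'(\mu)$. Then $\Delta=0$, $d_x\to0$, and the ratios $d_{s_i}/s_i$ are bounded. Hence $\pi\mu\,dq/d\mu\to0$. If $p\ge1$, then $q$ is a positive Puiseux series that tends to zero, so $(\mu\,dq/d\mu)/q$ has a positive limit. It follows that $\pi q\to0$. For $p=0$ this is trivial.

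Next take $d=V_j$, where $j$ is the row of $R$ that belongs to the nonaffine constraint $c_i$. Then $\lambda^T\Delta=\lambda_i$. The functions $f+\pi q$ and $x$ are bounded on the path, so (3.2) bounds the left side of (3.6). It also bounds the ratios $d_{s_i}/s_i$. Thus $\lambda_i$ is bounded. □

**Theorem 3.4** *Let Assumption 2.1 hold and let $\omega$ be generic.*

1. *If $x(\mu)\to x^*$ along a path and $x^*$ is feasible, then $x^*$ is C-stationary.*

*For a QPCC with $\gamma>0$, the following statements also hold.*

2. *An infeasible limit of a path is a KKT point for the minimization of $q$ over $P$.*
3. *If $P$ contains a point $\tilde x$ with $c_{\mathcal B}(\tilde x)>0$, then every strict local minimizer is the limit of a path.*

**Proof.** For Part 1, fix a pair $i$ and let $w'$ and $w''$ be the weights of its two bounds. By Lemma 3.3, $\zeta:=\pi x_{1i}x_{2i}\to0$. From (2.7),

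$$\sigma_{1i}=(\mu w'-\zeta)/x_{1i},\qquad\sigma_{2i}=(\mu w''-\zeta)/x_{2i}.$$

Thus $\sigma_{ji}\to0$ if $x^*_{ji}>0$. If the two estimates have opposite signs, then $\zeta$ lies between $\mu w'$ and $\mu w''$. In that case,

$$|\sigma_{1i}\sigma_{2i}|=\pi\,|\mu w'-\zeta|\,|\mu w''-\zeta|/\zeta=O(\pi\mu),$$

which tends to zero because $\gamma<1$. The multipliers of inactive inequalities also tend to zero. Changes of size $o(1)$ therefore give all multipliers the signs and zeros required for C-stationarity at $x^*$.

The terms of the nonaffine constraints converge by Lemma 3.3. The sum of the remaining multiplier terms lies in a fixed finite union of finitely generated cones. This set is closed, so we can pass to the limit.

For Part 2, divide the first block of (2.3) by $\pi\to\infty$. It follows that $\nabla q(x^*)$ lies in the closed cone generated by the active inequality gradients and by plus and minus the equality gradients.

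For Part 3, choose a closed ball about the minimizer $x^*$ in which it is the only feasible point with $f\le f(x^*)$. For small $\mu$, let $x_\mu$ solve (2.1) restricted to this ball. The barrier function at $x^*+\mu(\tilde x-x^*)$ tends to $f(x^*)$, and its logarithmic part is at least $-O(\mu)$ on the ball. Every limit point of $x_\mu$ therefore satisfies $q=0$ and $f\le f(x^*)$, so $x_\mu\to x^*$. For small $\mu$, the ball constraint is inactive and $x_\mu$ belongs to one of the finitely many paths. One of these paths converges to $x^*$. □

## 4 Rate of Convergence Analysis

We first analyze one pass through Steps 1 and 2. We write $\ell=|\log\mu|$.

**Lemma 4.1** *Fix a path. If (1.1) is not a QPCC, suppose that $x(\mu)$ tends to a feasible point. There are $C_1,\eta_0>0$ such that the following holds for small $\mu$. Let $z$ be $\delta$-close to $z(\mu)$, with*

$$\eta:=\ell\,(\delta+\mu^\beta)\le\eta_0 .$$

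*Then both linear systems in Steps 1 and 2 are nonsingular. The point $z^+$ is an interior point for $\mu^+=\mu^r$, it is $C_1\eta^2$-close to $z(\mu^+)$, and $\|R(z^+,\mu^+)-\omega\|\le C_1\eta^2$.*

**Proof.** Let $\bar z=z(\mu^+)$. If (1.1) is not a QPCC, let $u$ consist of $x$ and the multipliers of the nonaffine constraints. By Lemma 3.3, $u$ is bounded on the path. For a QPCC, let $u$ be empty. Define the seminorm

$$|d|_*=\max\Big\{\max_i|d_{v_i}|/\bar v_i,\ \|d_u\|\Big\}.$$

*The Predictor.* Since $z$ is near-central, $J(z,\mu)$ is nonsingular. Closeness and (3.5) give $\kappa_i(z,\mu)=\rho_i+O(\delta+\mu^\beta)$. Therefore

$$\log\frac{\hat v_i}{\bar v_i}=\log\frac{v_i}{a_i\mu^{\rho_i}}+(\kappa_i-\rho_i)\log\frac{\mu^+}{\mu}-\log\frac{\bar v_i}{a_i(\mu^+)^{\rho_i}}=O(\eta).$$

This also bounds the absolute errors in those components of $u$ that belong to $v$. The predictor leaves the other components of $u$ unchanged, and they differ from those of $\bar z$ by $O(\delta+\mu^\beta)$. Hence

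$$|\hat z-\bar z|_*=O(\eta). \tag{4.1}$$

*Uniform Bounds.* From here on, all functions are evaluated at $\mu^+$, and $V=V(\bar z,\mu^+)$. Lemma 3.1 and the boundedness of $\bar u$ give

$$|V\alpha|_*=O(\|\alpha\|). \tag{4.2}$$

We claim that, whenever $|y-\bar z|_*\le1$,

$$\|\nabla_z^2R(y)[d,d']\|=O(|d|_*\,|d'|_*). \tag{4.3}$$

For the row $s_i\lambda_i/\mu^+$, the second derivative is $(d_{s_i}d'_{\lambda_i}+d'_{s_i}d_{\lambda_i})/\mu^+$. Because $\bar s_i\bar\lambda_i=\mu^+w_i$, its modulus is at most $2w_i|d|_*|d'|_*$. Every other row of $R$ is a fixed polynomial in $u$ plus a function affine in $z$. The penalty parameter occurs only in the affine part, so (4.3) follows.

*The Newton Step.* The affine rows of the Newton system state that $A(z^+)=0$. The columns of $V$ form a basis of the kernel of $\nabla_zA$, so this is equivalent to $z^+=\bar z+V\alpha$ for a unique $\alpha$. Since $R(\bar z)=\omega$, the remaining rows become

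$$\nabla_zR(\hat z)\,V\alpha=R(\bar z)-R(\hat z)-\nabla_zR(\hat z)(\bar z-\hat z).$$

By (3.1) and (4.1)–(4.3), the matrix on the left is $I+O(\eta)$ and the right side is $O(\eta^2)$. For small $\eta_0$, the Newton system therefore has a unique solution, and $\|\alpha\|=O(\eta^2)$.

By (4.2), the segment $\bar z+\theta V\alpha$, $0\le\theta\le1$, consists of interior points. By (3.1) and (4.3), $\|dR/d\theta\|=O(\eta^2)$ along it. This bounds $\|R(z^+)-\omega\|$ and shows that the points of the segment are near-central. Closeness now follows from (3.4). □

We can now state the main result. As in [8], we assume that the inner algorithm succeeds whenever it is called. For a QPCC, this presupposes that $P$ has a point at which all inequalities are strict.

**Theorem 4.2** *Let Assumption 2.1 hold, let $\omega$ be generic, and let Algorithm W generate an infinite sequence. Suppose that either (1.1) is a QPCC, or $\{x^k\}$ has a limit point that is feasible for the shifted problem. Then there is an index $k_0$ such that the following statements hold.*

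1. *For all $k\ge k_0$, the point $z^+$ is accepted. Each iteration then solves two linear systems, and $\mu^{k+1}=(\mu^k)^r$.*
2. *Either $\|x^k\|\to\infty$, or $x^k$ converges to the limit $x^*$ of a path and*
$$\|x^k-x^*\|=O\big(2^{-2^{k-k_0}}\big).$$
3. *If (1.1) is a QPCC and $x^k$ converges to a strict local minimizer $x^*$, then*
$$\|x^{k+1}-x^*\|=O\big(\|x^k-x^*\|^r\big).$$

**Proof.** We have $\mu^k\to0$; let $\ell_k=|\log\mu^k|$. By Lemma 3.2, every late iterate is $O(\ell_k^{-3})$-close to one of finitely many paths. Choose a path for which this happens infinitely often.

If (1.1) is not a QPCC, make this choice within a subsequence that converges to the feasible limit point. Then $x(\mu^k)$ tends to that point along a subsequence. Since $x(\mu)$ is a Puiseux series, it tends to that point as $\mu\to0$. Lemma 4.1 thus applies in both cases.

Let $C_2=C_1+1$. There is $C_0\ge1$ such that, for arbitrarily large $k$,

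$$z^k\ \text{is } \delta_k\text{-close to } z(\mu^k),\qquad\text{with}\quad \varepsilon_k:=\delta_k+(\mu^k)^\beta\le C_0\,\ell_k^{-3}. \tag{4.4}$$

Take such an index $k_0$ so large that Lemma 4.1 applies, $C_0\ell_{k_0}^{-2}\le\eta_0$, and $\ell_{k_0}\ge C_2C_0^2r^3$.

Suppose that (4.4) holds for some $k\ge k_0$, and set $\delta_{k+1}=C_1\ell_k^2\varepsilon_k^2$. Since $r\ge2$, we have $(\mu^+)^\beta\le\varepsilon_k^2$. Hence

$$\delta_{k+1}+(\mu^+)^\beta\le C_2\ell_k^2\varepsilon_k^2\le C_2C_0^2\,\ell_k^{-4}\le(r\ell_k)^{-3}=|\log\mu^+|^{-3}. \tag{4.5}$$

By Lemma 4.1, $z^+$ is acceptable and (4.4) holds for $k+1$. Part 1 follows by induction.

For Part 2, let $E_k=C_2r^2\ell_k^2\varepsilon_k$. The first inequality in (4.5) and $\ell_{k+1}=r\ell_k$ give $E_{k+1}\le E_k^2$. Moreover, $E_{k_0}\le1/(C_0r)\le1/2$. Therefore

$$\varepsilon_k\le E_k\le2^{-2^{k-k_0}}.$$

Closeness gives $\|x^k-x(\mu^k)\|\le\delta_k\|x(\mu^k)\|$. If $x(\mu)$ is unbounded, then $\|x(\mu)\|\to\infty$, and hence $\|x^k\|\to\infty$. Otherwise $x(\mu)=x^*+O(\mu^\beta)$, and $\|x^k-x^*\|=O(\varepsilon_k)$.

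In Part 3, the components of $x-x^*$ belong to $\mathcal H$. Closeness therefore gives

$$\|x^k-x^*\|=(1+o(1))\,\|x(\mu^k)-x^*\|.$$

The function $\|x(\mu)-x^*\|$ is either identically zero or of the form $a\mu^\rho(1+o(1))$ with $a,\rho>0$. Since $\mu^{k+1}=(\mu^k)^r$, the claim follows. □

Part 3 allows an order above two although only one Newton step is taken per barrier problem. The predictor supplies the reduction in $\|x^k-x^*\|$, and the Newton step only has to keep the relative errors small.

The theorem also has a local form. Under the hypotheses of Theorem 3.4(3), each strict local minimizer of a QPCC is the limit of a path. The induction above shows that a run started sufficiently far along that path, and close to it in the sense of (4.4), converges to the minimizer without calling the inner algorithm. This covers Example 1, on which penalty updates by bounded factors are at best linear.

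The choice $\gamma=0$ gives the rates of Theorem 4.2 for a fixed penalty. For a QPCC, a feasible limit is then strongly stationary by Proposition 2.3. The choice $p=0$ gives the same rates for nonconvex quadratic programs.

## 5 Conclusions

The absence of multipliers forces the penalty parameter to diverge, but it does not force slow convergence. For QPCCs that satisfy Assumption 2.1, generic weights keep every barrier path well conditioned in a relative sense. A power-law predictor and one Newton step then give R-quadratic convergence of bounded runs, and any prescribed Q-order at strict local minimizers. No active set is estimated and no branch is selected.

The results have several limitations. They are asymptotic and assume exact arithmetic. We have not bounded $k_0$ or the constant in Lemma 3.1, which may be large for weights near the exceptional set, and we report no numerical experiments. As in [8], the inner algorithm is assumed to succeed, and for an unbounded penalty only C-stationarity of feasible limits is guaranteed. Finally, for problems other than QPCCs the theorem concerns generically shifted data, and it makes no claim about a particular unshifted instance.
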